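\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Qt}{\overline{Q'}}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}

\newtheorem{theo}{Theorem}
\newtheorem{defin}[theo]{Definition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title{A rank-constrained hierarchy characterizing\\
the set of tensor-product quantum correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semidefinite hierarchy of Navascu\'es, Pironio and Ac\'in converges to
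the correlations of commuting measurements. These are now known to be more
general than the correlations of measurements on a tensor product. We
identify the constraint that the hierarchy is missing: its matrices must have
subexponential rank. We prove that any feasible matrix of order $n$ and rank
$r$ can be converted into a finite-dimensional tensor-product strategy that
reproduces its probabilities up to an error $200(\log r/n)^2$. No rank loop is
needed, and the bound does not depend on the number of inputs or outputs. As a
consequence, the hierarchy with ranks bounded by $R(n)\to\infty$ converges to
the closure of the tensor-product set in every scenario if and only if
$\log R(n)=o(n)$. A single scenario witnesses the failure of every exponential
bound. The conversion tolerates small eigenvalues and extends to any number of
parties.
\end{abstract}

\section{Introduction}

Two distant observers, Alice and Bob, who measure a shared quantum system
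produce a table of joint probabilities $P(a,b)$, called a \emph{behavior}.
Which tables can arise in this way? The question underlies the study of Bell
inequalities and of device-independent protocols, and it has two versions. The
separation between the observers can be expressed by asking that their
measurements commute, which defines a set $Q$, or that they act on different
factors of a tensor product, which defines a set $Q'\subseteq Q$. The closure
$\Qt$ of the second set consists of the behaviors that finite-dimensional
systems can approximate.

The standard tool for this question is the hierarchy of Navascu\'es, Pironio
and Ac\'in (NPA) \cite{npa07,npa}; see also \cite{dltw}. Its $n$th test asks
for a positive semidefinite matrix, the \emph{certificate} of order $n$,
indexed by products of at most $n$ measurement operators. A behavior passes
all tests exactly when it lies in $Q$. The authors of \cite{npa} remarked that
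further constraints would probably be needed to reach the tensor-product set.
The theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{mipre} confirmed this by showing
that $\Qt\neq Q$. It also showed that no algorithm produces convergent outer
approximations of $\Qt$ in all scenarios. Neither statement tells us which
feature of a certificate reflects the presence of a tensor product.

One such feature was found in \cite{npa}. If the rank of a certificate stops
growing from one order to the next, a situation called a \emph{rank loop},
then the behavior has a finite-dimensional representation. This criterion is a
relative of the flat extension theorem \cite{cf}. It has been carried over to
many other hierarchies \cite{pna,russell,compiled}, and its stability under
perturbations has been studied \cite{kpv}. It says nothing when the rank
keeps growing, however slowly.

In this work we show that the rank does not have to stop growing. It only has
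to grow more slowly than every exponential. Our main result is that a behavior
$P$ with a certificate of order $n$ and rank $r$ satisfies
\begin{equation}\label{intro}
\dist(P,P')\leq 200\left(\frac{\log r}{n}\right)^2
\end{equation}
in total variation, where $P'$ is produced by an explicit tensor-product
strategy on $\C^{r^2}\otimes\C^r$. The hierarchy with a subexponential,
diverging bound on the rank therefore converges to $\Qt$. We prove that this
threshold is exact. Since certificates have exponential size, a behavior in
$Q\setminus\Qt$ forces all of its certificates to have a rank that is at least
a fixed power of their size.

Two lines of earlier work are close to \eqref{intro}. The first concerns
almost commuting matrices \cite{ozawa,cv}. Xu, Renou and Klep \cite{xrk} round
them to tensor-product strategies with an error polynomial in the dimension.
Applied to the hierarchy, their bound has the form $\mathrm{poly}(m)/\sqrt n$
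for a realization of dimension $m$. A certificate without a rank loop has rank
at least $n$, so a polynomial dependence on the rank would not suffice for our
purpose. The second line relates growth to amenability. Kirchberg and Vaillant
\cite{kv} proved that $C^*$-algebras of subexponential growth are nuclear, and
related ideas appear in \cite{connes,cs}. Subexponential growth was recently
used to obtain matrix approximations of synchronous correlations \cite{sync}.
Those results start from an operator algebra and control its growth at all
scales. Inequality \eqref{intro} starts from one finite matrix, which need not
extend to any commuting representation, and it involves no tracial state.

Section~\ref{definitions} fixes the notation. Section~\ref{idea} describes the
construction that splits one Hilbert space into two.
Section~\ref{hierarchy} proves \eqref{intro}, the sharp threshold, and a
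version in which small eigenvalues are counted as zero.
Section~\ref{applications} gives applications, and Section~\ref{discussion}
lists open questions. The proof of \eqref{intro} uses only linear algebra.
The theorem $\mathrm{MIP}^*=\mathrm{RE}$ enters only when we show that
exponential rank bounds fail.

\section{Definitions}\label{definitions}

\subsection{Measurement scenario and behaviors}

We use the notation of \cite{npa}. The outputs of Alice and Bob form disjoint
finite sets $A$ and $B$. These are partitioned into inputs $X\subseteq A$ and
$Y\subseteq B$, each with at least two outputs. We write $d$ for the largest
number of outputs of an input, and $N=|A|+|B|$. Behaviors are normalized and
no-signalling, and we compare them through
\[
\dist(P,P')=\max_{X,Y}\ \frac12\sum_{a\in X,\,b\in Y}|P(a,b)-P'(a,b)|.
\]
A \emph{measurement} is a family of orthogonal projectors that sum to the
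identity. A behavior belongs to $Q$ if $P(a,b)=\bra\psi E_aE_b\ket\psi$ for a
state and measurements with $[E_a,E_b]=0$. It belongs to $Q'$ if
$P(a,b)=\tr(\varrho\,E_a\otimes E_b)$; here mixed states are allowed, since
they can be purified. The behaviors obtained from finite-dimensional tensor
products are dense in $Q'$ \cite{sw}. The sets $Q$ and $\Qt$ are often written
$C_{qc}$ and $C_{qa}$. Logarithms are natural, $\|\cdot\|$ is the vector or
operator norm, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\subsection{Sequences and certificates}

Discard one output of every input, and call the remaining sets $\tilde A$ and
$\tilde B$. A \emph{sequence} is a product of symbols $E_c$ with
$c\in\tilde A\cup\tilde B$, taken modulo the relations of hermiticity,
idempotence, orthogonality within an input, and commutation between the
parties. Let $\mathcal S_n$ be the set of non-null sequences of length at most
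$n$, including the identity. Note that $|\mathcal S_n|\leq N^n$. We index the
sequences $S$, $E_cS$, $E_c$ and $\id$ by $s$, $cs$, $c$ and $1$.

\begin{defin}
A certificate of order $n$ for $P$ is a matrix $\Gamma\succeq0$ indexed by
$\mathcal S_n$ such that $\Gamma_{s,t}$ depends only on $S^\dagger T$, vanishes
when $S^\dagger T=0$, and satisfies
\[
\Gamma_{1,1}=1,\quad \Gamma_{1,a}=P(a),\quad \Gamma_{1,b}=P(b),\quad
\Gamma_{a,b}=P(a,b)\qquad(a\in\tilde A,\ b\in\tilde B).
\]
The set of behaviors with a certificate of order $n$ and rank at most $r$ is
denoted $Q^n_r$.
\end{defin}

We allow complex certificates. Taking the real part at most doubles the rank.
Throughout, $n\geq2$, so that the numbers $P(a,b)$ are nonnegative
\cite[Appendix~D]{npa}. A commuting representation of dimension $m$ gives
certificates $\Gamma_{s,t}=\bra\psi S^\dagger T\ket\psi$ of rank at most $m$ at
every order.

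\subsection{Models}

A \emph{word} is a string of symbols $E_c$ with $c\in A\cup B$, and its length
$|W|$ is its number of letters. Two words are \emph{equivalent} if one is
obtained from the other by exchanging adjacent letters of different parties.

\begin{defin}
A model of dimension $m$ consists of a unit vector $\ket\psi$ in a space $\HH$
of dimension $m$, together with a measurement on $\HH$ for each input of each
party. Its statistics are $P(a,b)=\re\bra\psi E_aE_b\ket\psi$. The model is
$(n,\delta)$-commuting if $\|(W-W')\ket\psi\|\leq\delta$ for all equivalent
words $W,W'$ of length at most $n$.
\end{defin}

The next lemma is the construction of \cite[Section~4.2]{npa}, stopped before
the point where a rank loop is used.

\begin{lemma}\label{model}
Let $\Gamma$ be a certificate of order $n$ and rank $r$ for $P$. There is an
$(n,0)$-commuting model of dimension $r$, with statistics $P$, in which
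$\Gamma$ is the Gram matrix of the vectors $S\ket\psi$, $S\in\mathcal S_n$.
\end{lemma}

\begin{proof}
Write $\Gamma_{s,t}=\braket{v_s}{v_t}$ with vectors spanning a space $\HH$ of
dimension $r$. Put $\ket\psi=\ket{v_1}$, and $\ket{v_s}=0$ for null sequences.
For $c\in\tilde A\cup\tilde B$, let $E_c$ project onto the span of the
$\ket{v_{cs}}$ with $|s|\leq n-1$. Projectors that belong to the same input are
orthogonal, and we complete each measurement by means of its discarded output.
For $|s|,|t|\leq n-1$ the constraints on $\Gamma$ give
$\braket{v_{ct}}{v_s}=\braket{v_{ct}}{v_{cs}}$. Hence
$E_c\ket{v_s}=\ket{v_{cs}}$. By induction, a word of length at most $n$ without
discarded outputs sends $\ket\psi$ to the vector of the corresponding sequence.
All the claims follow, for general words by linearity.
\end{proof}

\section{Basic idea of the method}\label{idea}

In a model, both parties act on the same space $\HH$, and we want to give each
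of them a space of their own. Let $\HH_A$ be the space of operators on $\HH$
with the Hilbert--Schmidt product, on which Alice's projectors act by left
multiplication. Let $\HH_B=\HH$, with Bob's projectors. These spaces are
connected to the model by the multiplication map
\begin{equation}\label{M}
M:\HH_A\otimes\HH_B\to\HH,\qquad M(O\otimes\ket\phi)=O\ket\phi,
\qquad MM^\dagger=m\id .
\end{equation}
The adjoint of $M$ has a simple meaning. It hands the whole system to Alice
and provides the parties with an unnormalized maximally entangled state. If
Alice then projects onto the vector $W\in\HH_A$, she teleports
$W^\dagger\ket\psi$ to Bob.

\subsubsection*{Example}
Suppose that $\HH=\HH_1\otimes\HH_2$ and that Alice's words span the operators
on $\HH_1$. Projecting $\HH_A$ onto this span teleports $\HH_2$ to Bob and
leaves $\HH_1$ with Alice. This reproduces the behavior exactly.

\medskip

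In general we cannot use all of Alice's words, because the long ones need not
commute with Bob's measurements. We cannot impose a sharp cutoff on the length
either, because it could disturb Alice's own measurements. We therefore damp
words of length $j$ by $e^{-\beta j}$. This is the usual way of obtaining
almost invariant weights from slow growth. The damping changes the statistics
by $O(\beta^2)$. Long words are numerous, but they span at most $m^2$
dimensions, so their total effect is $m^{O(1)}e^{-\beta n/2}$. This is
negligible once $\beta$ is a large multiple of $(\log m)/n$.

One difficulty remains. The damping is a filter that succeeds with a small,
state-dependent probability, and conditioning on success would bias the
statistics. We remove this bias exactly by solving a Lyapunov equation. That
step is modeled on Sakai's linear Radon--Nikodym theorem \cite{sakai}, and is
a variant of the normalization in the Petz recovery map \cite{petz}.

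\subsection{Weights}

Fix $n$ and $\beta>0$, and put $p_j=(1-e^{-\beta})e^{-\beta j}$ for $j\geq0$.
These numbers sum to one. Consider the measurements of one party, say Alice,
on a finite-dimensional space with a unit vector $\ket\omega$. Define
\begin{equation}\label{G}
G_0=\proj\omega,\qquad G_{j+1}=G_j+d\sum_{a\in A}E_aG_jE_a,
\end{equation}
and
\begin{equation}\label{D}
\Pi_j=\begin{cases}G_j(\id+G_j)^{-1}&j<n,\\ \id&j\geq n,\end{cases}
\qquad\qquad D=\sum_{j\geq0}p_j\Pi_j .
\end{equation}
The operator $\Pi_j$ is a smoothed projector onto the vectors reached from
$\ket\omega$ in $j$ steps. The \emph{weight} $D$ is positive definite.

\begin{lemma}\label{weights}
These operators have the following properties.
\begin{enumerate}
\item For all $j$, $\frac12\proj\omega\preceq\Pi_j\preceq\id$.
\item For $j<n$, $\Pi_j\preceq\sum_Wc_WW\proj\omega W^\dagger$, where $W$ runs
over the party's words of length at most $j$, $c_W\geq0$, and
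$\sum_Wc_W\leq N^{2j}$.
\item For each input $X$ there are a measurement $\{E'_a\}_{a\in X}$ and a
hermitian operator $\Theta_X$, with $\|\Theta_X\|\leq\beta/2$, such that
\[
D^{1/2}E_aD^{-1/2}=e^{\Theta_X}E'_a\,e^{-\Theta_X}\qquad(a\in X).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The function $x/(1+x)$ is operator monotone and $G_j\succeq G_0$, which gives
the first property. The second follows from $\Pi_j\preceq G_j$ on expanding
\eqref{G}, since $1+d|A|\leq N^2$.

For the third, let $U=\sum_{a\in X}\pm E_a$ with arbitrary signs. By the
Cauchy--Schwarz inequality,
\[
UG_jU\preceq|X|\sum_{a\in X}E_aG_jE_a\preceq G_{j+1}.
\]
Operator monotonicity gives $U\Pi_jU\preceq\Pi_{j+1}$ for $j<n-1$, and this
inequality is trivial for $j\geq n-1$. Since $p_j=e^\beta p_{j+1}$, we obtain
$UDU\preceq e^\beta D$. Conjugating by $U$ gives $D\preceq e^\beta UDU$.
Averaging over the signs, we see that $D_X=\sum_{a\in X}E_aDE_a$ satisfies
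\[
e^{-\beta}D_X\preceq D\preceq e^\beta D_X .
\]
The singular values of $C=D^{1/2}D_X^{-1/2}$ therefore lie in
$[e^{-\beta/2},e^{\beta/2}]$. Write its polar decomposition as
$C=e^{\Theta_X}U_X$, so that $\|\Theta_X\|\leq\beta/2$. As $D_X$ commutes with
$E_a$, we have $D^{1/2}E_aD^{-1/2}=CE_aC^{-1}$. It remains to put
$E'_a=U_XE_aU_X^\dagger$.
\end{proof}

\subsection{Splitting a model}

\begin{prop}\label{split}
Let $P$ be the statistics of an $(n,\delta)$-commuting model of dimension $m$,
and let $0<\beta\leq1$. There are a state $\varrho$ on $\C^{m^2}\otimes\C^m$
and local measurements whose behavior $P'$ satisfies
\begin{equation}\label{splitbound}
\dist(P,P')\leq\sinh^2\beta+4m^3\sqrt n\,e^{-\beta n/2}+m^2N^n\delta .
\end{equation}
\end{prop}

\begin{proof}
We first define the strategy. We then show that it reproduces $P$ almost
exactly on certain deformed operators, and finally we remove the deformation.

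\emph{The strategy.} Let $D_A$ be the weight \eqref{D} of Alice on $\HH_A$, for
the unit vector $\ket{\omega_A}=\id/\sqrt m$. Let $D_B$ be the weight of Bob on
$\HH_B$, for the vector $\ket\psi$. Put
\[
D=D_A\otimes D_B,\qquad Z=MDM^\dagger\succ0 .
\]
We have $M(\ket{\omega_A}\otimes\ket\psi)=\ket\psi/\sqrt m$. The first part of
Lemma~\ref{weights} then gives $Z\succeq\proj\psi/(4m)$, which means that
$\bra\psi Z^{-1}\ket\psi\leq4m$. Define
\[
\sigma=2\int_0^\infty e^{-tZ}\proj\psi e^{-tZ}\,dt\ \succeq0 .
\]
This operator satisfies
\begin{equation}\label{lyap}
\tfrac12(Z\sigma+\sigma Z)=\proj\psi,\qquad
\tr\sigma=\bra\psi Z^{-1}\ket\psi\leq4m .
\end{equation}
The shared state is
\begin{equation}\label{state}
\varrho=D^{1/2}M^\dagger\sigma MD^{1/2}.
\end{equation}
It is positive, and $\tr\varrho=\tr(\sigma Z)=1$ by \eqref{lyap}. The parties
use the measurements $E'_a$ and $E'_b$ that Lemma~\ref{weights} provides for
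$D_A$ and $D_B$. Thus $P'(a,b)=\tr(\varrho\,E'_a\otimes E'_b)$.

\emph{The deformed operators.} Fix inputs $X,Y$ and outputs $a\in X$, $b\in Y$.
Put
\[
g=\tfrac12(E_aE_b+E_bE_a),\qquad \Delta=M(E_a\otimes E_b)-gM .
\]
By \eqref{M}, $\|\Delta\|\leq2\sqrt m$. If $W$ is a word of Alice and $V$ is a
word of Bob, then
\[
\Delta\big(W\ket{\omega_A}\otimes V\ket\psi\big)
=\frac1{\sqrt m}\Big(E_aWE_bV-\tfrac12E_aE_bWV-\tfrac12E_bE_aWV\Big)\ket\psi .
\]
The three words on the right are equivalent. This vector therefore has norm at
most $\delta/\sqrt m$ whenever $|W|+|V|\leq n-2$. Now expand
\[
\Delta D\Delta^\dagger=\sum_{j,l\geq0}p_jp_l\,
\Delta(\Pi^A_j\otimes\Pi^B_l)\Delta^\dagger .
\]
For $j+l\leq n-2$, the second part of Lemma~\ref{weights} bounds the norm of
$\Delta(\Pi^A_j\otimes\Pi^B_l)\Delta^\dagger$ by $N^{2n}\delta^2/m$. For the
other terms this norm is at most $4m$, and their total weight is
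\[
\sum_{j+l\geq n-1}p_jp_l=e^{-\beta(n-1)}\big(1+(n-1)(1-e^{-\beta})\big)
\leq e\,n\,e^{-\beta n}.
\]
It follows that
\begin{equation}\label{defect}
\|\Delta D^{1/2}\|\leq2\sqrt{e\,mn}\;e^{-\beta n/2}+N^n\delta/\sqrt m .
\end{equation}

Consider the operator $T_{ab}=D^{-1/2}(E_a\otimes E_b)D^{1/2}$. By
\eqref{state} and the definition of $\Delta$,
\[
\tr(\varrho\,T_{ab})=\tr\big(\sigma M(E_a\otimes E_b)DM^\dagger\big)
=\tr(\sigma gZ)+\tr(\sigma\Delta DM^\dagger).
\]
Since $g$ is hermitian, \eqref{lyap} gives
$\re\tr(\sigma gZ)=\bra\psi g\ket\psi=P(a,b)$. For the second term, note that
$\|D^{1/2}M^\dagger\sigma^{1/2}\|_2^2=\tr\varrho=1$. Hence
\begin{equation}\label{entry}
\big|\re\tr(\varrho\,T_{ab})-P(a,b)\big|
\leq\|\sigma^{1/2}\Delta D^{1/2}\|_2\leq\sqrt{\tr\sigma}\;\|\Delta D^{1/2}\| .
\end{equation}
The right-hand side vanishes if $E_a=0$ or $E_b=0$. A measurement on $\HH$ has
at most $m$ nonzero projectors, so at most $m^2$ pairs contribute. Combining
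\eqref{lyap}, \eqref{defect} and \eqref{entry}, and using $2\sqrt e<4$, we get
\begin{equation}\label{first}
\frac12\sum_{a\in X,\,b\in Y}\big|\re\tr(\varrho\,T_{ab})-P(a,b)\big|
\leq4m^3\sqrt n\,e^{-\beta n/2}+m^2N^n\delta .
\end{equation}

\emph{Removing the deformation.} Put
$\Theta=\Theta_X\otimes\id+\id\otimes\Theta_Y$, so that $\|\Theta\|\leq\beta$.
By the third part of Lemma~\ref{weights},
$T_{ab}=e^{-\Theta}(E'_a\otimes E'_b)e^\Theta$. Writing
$\ad\Theta=[\Theta,\,\cdot\,]$, we obtain
\[
\tfrac12(T_{ab}+T_{ab}^\dagger)=\cosh(\ad\Theta)(E'_a\otimes E'_b).
\]
For any signs $\epsilon_{ab}$, the operator
$O=\sum_{a,b}\epsilon_{ab}E'_a\otimes E'_b$ has norm one. As $\ad\Theta$ has
norm at most $2\beta$, the power series of $\cosh$ gives
$\|\cosh(\ad\Theta)(O)-O\|\leq\cosh(2\beta)-1=2\sinh^2\beta$. Choosing the
signs suitably, we conclude that
\begin{equation}\label{second}
\frac12\sum_{a\in X,\,b\in Y}\big|\re\tr(\varrho\,T_{ab})-P'(a,b)\big|
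\leq\sinh^2\beta .
\end{equation}
Adding \eqref{first} and \eqref{second} proves the proposition.
\end{proof}

We will use the following choice of $\beta$. If $2\leq n\leq m$ and
$\beta=11(\log m)/n\leq1$, then
\begin{equation}\label{choice}
\sinh^2\beta+4m^3\sqrt n\,e^{-\beta n/2}
\leq1.39\,\beta^2+\frac4{n^2}\leq200\left(\frac{\log m}{n}\right)^2 .
\end{equation}
If instead $11(\log m)/n>1$, the last expression exceeds one. It then bounds
the distance between any two behaviors.

\section{A hierarchy of rank conditions}\label{hierarchy}

\subsection{Extraction of a tensor-product strategy}

\begin{theo}\label{main}
Let $P$ have a certificate of order $n\geq2$ and rank $r$. There are a state on
$\C^{r^2}\otimes\C^r$ and local measurements whose behavior $P'$ satisfies
\[
\dist(P,P')\leq200\left(\frac{\log r}{n}\right)^2 .
\]
\end{theo}

\begin{proof}
Take the model of Lemma~\ref{model}. If $r\geq n$, apply
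Proposition~\ref{split} with $m=r$ and $\delta=0$, and use \eqref{choice}.
If $r=1$, the behavior is deterministic and we take $P'=P$.

Suppose that $2\leq r<n$, and let $\HH_j$ be the span of the vectors
$S\ket\psi$ with $S\in\mathcal S_j$. These spaces increase with $j$ and have
dimension less than $n$, so $\HH_j=\HH_{j+1}$ for some $j\leq n-2$. Then
$\HH_j$ contains $\ket\psi$ and is invariant under all the measurements, and
so it equals $\HH$. The commutators $[E_a,E_b]$ vanish on $\HH_j$ because the
model is $(n,0)$-commuting. The model is thus $(n',0)$-commuting for every
$n'$. Apply Proposition~\ref{split} with $\beta=(\log r)/n$ and with $n'$ large
enough.
\end{proof}

The last case of the proof is that of a rank loop, where \cite{npa} gives an
exact representation. The new content of the theorem is in the range
$n\leq r\leq e^{cn}$ with $c$ a small constant. The strategy is computed from
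$\Gamma$ by the finite formulas \eqref{G}, \eqref{D} and \eqref{state}.

\subsection{Sufficiency and sharpness of the rank constraint}

We can now say exactly which rank bounds lead to the tensor-product set.

\begin{theo}\label{threshold}
Let $R(n)$ be positive integers with $R(n)\to\infty$. The following statements
are equivalent.
\begin{enumerate}
\item In every measurement scenario, the sets $Q^n_{R(n)}$ converge to $\Qt$ in
Hausdorff distance.
\item $\displaystyle\lim_{n\to\infty}\frac{\log R(n)}{n}=0$.
\end{enumerate}
Moreover, there is one scenario, independent of $R$, in which the convergence
fails whenever the second statement does.
\end{theo}

The necessity of the second statement does not follow directly from
$\Qt\neq Q$. A given behavior in $Q\setminus\Qt$ only rules out bounds $R(n)$
that exceed the growth of its own certificates. We need counterexamples to
Tsirelson's problem that grow at an arbitrarily small exponential rate.

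\begin{prop}\label{slow}
There is a scenario with binary outputs that has the following property. For
every $\kappa>0$ there are a behavior $P\in Q\setminus\Qt$ and a constant $c$
such that, for every $n$, $P$ has a certificate of order $n$ and rank at most
$c\,e^{\kappa n}$.
\end{prop}

\begin{proof}
See Appendix~\ref{appslow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
Suppose that $\log R(n)=o(n)$. By Theorem~\ref{main}, every point of
$Q^n_{R(n)}$ is within $200(\log R(n)/n)^2\to0$ of $\Qt$. Conversely, given
$\varepsilon>0$, the compact set $\Qt$ has a finite $\varepsilon$-net made of
behaviors with finite-dimensional representations. Each of them has
certificates of bounded rank at all orders. Since $R(n)\to\infty$, the whole
net lies in $Q^n_{R(n)}$ for large $n$. This proves the convergence.

Suppose now that $\limsup_n(\log R(n))/n>\kappa>0$. The behavior of
Proposition~\ref{slow} then lies in $Q^n_{R(n)}$ for infinitely many $n$. It is
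at a positive distance from the closed set $\Qt$, so the convergence fails.
\end{proof}

For $R(n)=N^n$ the constraint is void and the limit is $Q$. In this sense the
difference between the two models of quantum correlations is the difference
between exponential and subexponential rank.

\subsection{Stopping criteria with small eigenvalues}

As noted in \cite{npa}, a numerical computation cannot always tell a small
eigenvalue from a vanishing one. The next theorem shows that this distinction
is not needed.

\begin{theo}\label{numerical}
Let $P$ have a certificate of order $n\geq2$ with at most $r\geq1$ eigenvalues
larger than $\eta\geq0$, and put $m=\max(dr,n)$. There are a state on
$\C^{m^2}\otimes\C^m$ and local measurements whose behavior $P'$ satisfies
\[
\dist(P,P')\leq200\left(\frac{\log m}{n}\right)^2+6n\,m^2N^{2n}\sqrt\eta .
\]
\end{theo}

\begin{proof}
Put $\gamma=d^n\sqrt\eta$. We may assume that $\gamma<1$ and
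$11(\log m)/n\leq1$, since otherwise the bound exceeds one. We will compress
the model of Lemma~\ref{model} to dimension $m$.

The operator $F=\sum_s\proj{v_s}$ has the same nonzero eigenvalues as the
certificate. Let $\Lambda$ be its spectral projector for the eigenvalues larger
than $\eta$, and let $\HH'$ be the range of $\Lambda$. Then $\dim\HH'\leq r$.
From $\proj{v_s}\preceq F$ we get $\|(\id-\Lambda)\ket{v_s}\|\leq\sqrt\eta$.
If $|W|\leq n$, then $W\ket\psi$ is a combination of the $\ket{v_s}$ with
coefficients whose absolute values sum to at most $d^n$. Therefore
\begin{equation}\label{tail}
\|(\id-\Lambda)W\ket\psi\|\leq\gamma\qquad(|W|\leq n).
\end{equation}

Take a space $\hat\HH\supseteq\HH'$ of dimension $m$. For an input $X$ of
either party, the space $\HH_X=\sum_{c\in X}E_c\HH'$ contains $\HH'$, is
invariant under that measurement, and has dimension at most $dr$. Choose an
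isometry $J_X:\HH_X\to\hat\HH$ that is the identity on $\HH'$. Define
$\hat E_c=J_XE_cJ_X^\dagger$, and add $\id-J_XJ_X^\dagger$ to the projector of
the discarded output. This is a measurement on $\hat\HH$. For $|W|\leq n-1$,
\[
\hat E_c\Lambda W\ket\psi-\Lambda E_cW\ket\psi
=J_X\big(E_c\Lambda W\ket\psi-\Lambda E_cW\ket\psi\big),
\]
and this vector has norm at most $2\gamma$ by \eqref{tail}. Let
$\ket{\hat\psi}$ be the normalization of $\Lambda\ket\psi$. It is within
$\gamma$ of $\Lambda\ket\psi$, so by induction
\begin{equation}\label{close}
\big\|\hat W\ket{\hat\psi}-\Lambda W\ket\psi\big\|\leq(2|W|+1)\gamma
\qquad(|W|\leq n).
\end{equation}
The new model is thus $(n,\delta)$-commuting with $\delta=(4n+2)\gamma$. By
\eqref{tail} and \eqref{close}, its statistics $\hat P$ satisfy
$|\hat P(a,b)-P(a,b)|\leq6\gamma+\gamma^2\leq7\gamma$. Hence
$\dist(P,\hat P)\leq\frac72d^2\gamma\leq m^2N^n\gamma$.
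Proposition~\ref{split} and \eqref{choice} now give
\[
\dist(P,P')\leq200\left(\frac{\log m}{n}\right)^2+(4n+3)\,m^2N^n\gamma,
\]
which implies the claim.
\end{proof}

We can always assume that $r\leq N^n$. For $\eta=N^{-14n}$ the last term in
the theorem is then at most $1/n^2$. The required precision is therefore an
inverse polynomial in $N^n$, the natural bound on the size of the certificate.
We have not tried to optimize the constants.

These theorems also give an exact stopping criterion for slightly noisy
behaviors. Let $P_0$ be the uniform behavior. It lies in the relative interior
of the local polytope, so there is a $\theta>0$, depending on the scenario,
such that every normalized no-signalling table within $\theta$ of $P_0$ is
local. If one of our theorems gives $\dist(P,P')\leq\varepsilon$, then
$P_1=P_0+(\theta/\varepsilon)(P-P')$ is local. Consequently
\[
\frac{\theta P+\varepsilon P_0}{\theta+\varepsilon}
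=\frac{\theta P'+\varepsilon P_1}{\theta+\varepsilon}
\]
has an exact finite-dimensional tensor-product representation.

\section{Applications}\label{applications}

\subsection{Quantum violation of Bell inequalities}

Write a Bell expression as $I(P)=\sum_{a,b}c_{ab}P(a,b)$, and scale it so that
\[
\sum_{X,Y}\Big(\max_{a\in X,\,b\in Y}c_{ab}-\min_{a\in X,\,b\in Y}c_{ab}\Big)
\leq1 .
\]
The winning probability of a nonlocal game satisfies this condition. It implies
$|I(P)-I(P')|\leq\dist(P,P')$. Let $I_{Q'}\leq I_Q$ be the suprema of $I$ over
$Q'$ and $Q$, and let $I_n\geq I_Q$ be the NPA bound of order $n$.
Theorem~\ref{main} immediately gives the following.

\begin{cor}\label{bell}
If the bound $I_n$ is attained by a certificate of rank $r$, then
\[
I_n-200\left(\frac{\log r}{n}\right)^2\leq I_{Q'}\leq I_Q\leq I_n .
\]
If $I(P)\geq I_{Q'}+\varepsilon$, then every certificate of order $n\geq2$ for
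$P$ has rank at least $e^{n\sqrt\varepsilon/15}$.
\end{cor}

The rank of a solution thus turns the upper bound of the hierarchy into a
two-sided bound, valid for both quantum values. The corollary also concerns
solvers that save memory by searching over matrices of low rank. If the allowed
rank diverges subexponentially, the optimum of the restricted problem tends to
$I_{Q'}$, and not to $I_Q$.

\subsection{Finite-dimensional quantum systems}

In \cite{npa}, the search for a representation of dimension $m$ is reduced to
rank minimization over certificates whose order may be as large as $m+1$. These
matrices can have a size exponential in $m$. For an approximate answer,
logarithmic order is enough.

\begin{cor}\label{dimension}
Let $m\geq2$, $0<\varepsilon\leq1$ and
$n=\lceil15(\log m)/\sqrt\varepsilon\,\rceil$. Every behavior with a
representation of dimension $m$ lies in $Q^n_m$. Every behavior in $Q^n_m$ is
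within $\varepsilon$ of one obtained by local measurements on
$\C^{m^2}\otimes\C^m$. The certificates involved have at most
$N\,m^{15(\log N)/\sqrt\varepsilon}$ rows.
\end{cor}

This follows from Theorem~\ref{main} and $|\mathcal S_n|\leq N^n$. The
dependence of $n$ on $m$ is optimal up to a constant factor, in any scenario
where $Q\neq\Qt$ and for small enough $\varepsilon$. Indeed, for
$n\leq\log m/\log N$ the rank constraint is void, and $Q^n_m$ contains all of
$Q$.

The rank can also be replaced by the smooth function
$f(\Gamma)=\log\det(\id+\Gamma/\eta)$ used in rank-minimization heuristics
\cite{fhb}. Take $\eta=N^{-14n}$. A certificate of rank $m$ has
$f(\Gamma)=O(mn\log N)$, since its entries are bounded by one. Conversely, any
certificate has at most $f(\Gamma)/\log2$ eigenvalues larger than $\eta$.
Theorem~\ref{numerical} therefore applies to any certificate that such a
heuristic returns with $f(\Gamma)=e^{o(n)}$, whether or not it is a minimizer.

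\subsection{More than two parties}

The definitions of Section~\ref{definitions} extend to $K$ parties in the
obvious way, and so does the construction.

\begin{theo}\label{multi}
If a $K$-party behavior $P$ has a certificate of order $n\geq2K$ and rank $r$,
then
\[
\dist(P,\Qt)\leq400\,K^4\left(\frac{\log r}{n}\right)^2 .
\]
\end{theo}

\begin{proof}
Lemma~\ref{model} is unchanged. Give the space of operators on $\HH$ to each of
the first $K-1$ parties, give $\HH$ to the last one, and put
\[
M(O_1\otimes\cdots\otimes O_{K-1}\otimes\ket\phi)=O_1\cdots O_{K-1}\ket\phi .
\]
This map is onto and has norm $r^{(K-1)/2}$. Let $D$ be the tensor product of
the $K$ weights, and define $Z$, $\sigma$ and $\varrho$ as before. Then
$\tr\sigma\leq2^Kr^{K-1}$.

Let $g$ be the hermitian part of $E_{a_1}\cdots E_{a_K}$, and put
$\Delta=M(E_{a_1}\otimes\cdots\otimes E_{a_K})-gM$. The terms of
$\Delta D\Delta^\dagger$ with $j_1+\dots+j_K\leq n-K$ vanish. Since
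$\sum_jp_je^{\beta j/2}\leq2$, Markov's inequality bounds the total weight of
the other terms by $2^Ke^{-\beta(n-K)/2}\leq2^Ke^{-\beta n/4}$. The right-hand
side of \eqref{entry} is therefore at most $2^{K+1}r^{K-1}e^{-\beta n/8}$, and
at most $r^K$ tuples of outputs contribute. Finally,
$\|\Theta\|\leq K\beta/2$. For every $\beta>0$ we obtain
\[
\dist(P,P')\leq\sinh^2(K\beta/2)+2^Kr^{2K-1}e^{-\beta n/8}.
\]
If $r\geq n$, take $\beta=32K(\log r)/n$. The claim is trivial when
$K\beta/2>1$. Otherwise the first term is at most $356K^4(\log r/n)^2$ and the
second is at most $1/n^2$. If $r<n$, the model commutes exactly, as in the
proof of Theorem~\ref{main}. We may then let $n\to\infty$ and afterwards
$\beta\to0$ in the last display.
\end{proof}

\section{Discussion and open questions}\label{discussion}

We have (i) extracted a tensor-product strategy from any certificate whose rank
is small on the exponential scale, (ii) shown that subexponential rank is
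precisely the condition under which a rank-constrained hierarchy converges to
$\Qt$, and (iii) extended the extraction to numerical rank and to many parties.

\subsection{Commutation vs tensor product}

Theorem~\ref{threshold} is consistent with the undecidability results of
\cite{mipre}. The sets $Q^n_{R(n)}$ need not contain $\Qt$. We control how far
they can extend beyond it, but not how quickly they fill it. For the same
reason, we do not claim that each individual behavior in $\Qt$ has exact
certificates of subexponential rank. What Theorem~\ref{main} says about
an individual behavior is that, if $r_n(P)$ is the least rank of its
certificates of order $n$, then
\[
\liminf_{n\to\infty}\frac{\log r_n(P)}{n}\geq\sqrt{\frac{\dist(P,\Qt)}{200}} .
\]

\subsection{Open questions}

\begin{itemize}
\item The threshold $\log r=o(n)$ is sharp, but we do not know whether the
exponent $2$ in Theorem~\ref{main} is optimal.
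\item The state that we extract has Schmidt number at most $r$. When there is a
rank loop, $\sqrt r$ suffices. Can one reach $r^{1/2+o(1)}$ in general?
\item Our method does not find certificates of low rank, and doing so is a
nonconvex problem. For which Bell inequalities do the optimality conditions
force subexponential rank? By Corollary~\ref{bell}, all of these satisfy
$I_{Q'}=I_Q$.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{slow}}\label{appslow}

The idea is to take a counterexample to Tsirelson's problem and to place its
projectors on widely spaced rows and columns of a grid. Every pair of them
meets somewhere, so their correlations can still be tested. Moving from one
crossing to another takes many steps, so the ranks grow slowly.

\subsection{Synchronous behaviors}

Let $\pi_1,\dots,\pi_s$ be projectors in a von Neumann algebra $\mathcal M$
with a faithful normal tracial state $\tau$. Left and right multiplication by
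$\pi_x$ and $\id-\pi_x$ on $L^2(\mathcal M,\tau)$, with $\ket\psi=\id$, define
a behavior in $Q$ with $s$ binary inputs per party. It is synchronous, meaning
that equal inputs give equal outputs. We discard the outputs $\id-\pi_x$. The
behavior then has a certificate of order $n$ whose rank is the dimension of the
span of all products of at most $n$ of the $\pi_x$.

Let $\mathcal R^\omega$ be a tracial ultrapower of the hyperfinite
$\mathrm{II}_1$ factor, with trace $\hat\tau$. A \emph{copy} of the family
$(\pi_x)$ is a family of projectors $\hat\pi_x\in\mathcal R^\omega$ such that
$\hat\tau(\hat\pi_x\hat\pi_y)=\tau(\pi_x\pi_y)$ for all $x,y$. By faithfulness
of the traces, a copy inherits every linear relation among the $\pi_x$ and
$\id$. It also inherits every relation of the form $\pi_x\pi_y=0$ or
$\pi_x\preceq\pi_y$.

We use three known facts. First, every synchronous behavior in $Q$ is given by
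$\tau(E_aE_b)$ for measurements in a tracial von Neumann algebra \cite{psstw}.
Second, a synchronous behavior lies in $\Qt$ if and only if it is given in this
way by measurements in $\mathcal R^\omega$ \cite[Theorem~3.6]{kps}. Third, some
synchronous behavior lies in $Q\setminus\Qt$, by \cite{mipre} and
\cite[Corollary~3.8]{kps}. Together they imply:
\begin{itemize}
\item the behavior of a family $(\pi_x)$ lies in $\Qt$ if and only if the
family has a copy;
\item there are projectors $z_1,\dots,z_k$, in some tracial von Neumann algebra
$(\mathcal N,\tau)$, that have no copy.
\end{itemize}
We fix such a family, with $k\geq2$. We will also use that a nonzero corner of
$\mathcal R^\omega$, with its normalized trace, is isomorphic to
$\mathcal R^\omega$.

\subsection{A path}

Let $L\geq4$ be even and $\ell=(k-1)L+1$. Label a basis of $\C^\ell$ by the
sites $0,\dots,\ell-1$. Mark the sites $t_i=(i-1)L$ for $i=1,\dots,k$, and put
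$q_i=\proj{t_i}$.

\begin{lemma}\label{path}
There is a list $\mathcal T$ of tridiagonal projectors on $\C^\ell$, containing
the $q_i$ and with a length that depends only on $k$, that has the following
property. In any copy of $\mathcal T$, the projectors $\hat q_i$ are conjugate
by unitaries of the von Neumann algebra generated by the copy.
\end{lemma}

\begin{proof}
For $i<k$, let $f_i$ project onto the odd sites between $t_i$ and $t_{i+1}$,
and let $o_i$ project onto the even sites strictly between them. Put all the
$q_i$, $f_i$ and $o_i$ in the list. Consider each pair $(e,f)$ of the form
$(q_i+o_i,f_i)$ or $(q_{i+1}+o_i,f_i)$. A shift by one site defines a partial
isometry $w$ from the range of $e$ onto the range of $f$. The hermitian
operators $\xi=w+w^\dagger$ and $\zeta=e-f$ anticommute, and both square to
$e+f$. Add to the list the tridiagonal projectors
\[
e,\qquad h=\tfrac12(e+f+\xi),\qquad
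h'=\tfrac12\Big(e+f+\frac{\xi+\zeta}{\sqrt2}\Big).
\]

In a copy, $u=\hat e+\hat f$ is a projector. We have $\hat h,\hat h'\preceq u$,
because $\hat\tau(\hat hu)=\hat\tau(\hat h)$ and
$\hat\tau(\hat h'u)=\hat\tau(\hat h')$. Put $\hat\xi=2\hat h-u$ and
$\hat\zeta=\hat e-\hat f$. The inherited linear relations give
$(\hat\xi+\hat\zeta)/\sqrt2=2\hat h'-u$. All three of these operators square to
$u$, so $\hat\xi$ and $\hat\zeta$ anticommute. Hence
$\hat\xi\hat e\hat\xi=\hat f$.

It follows that $\hat q_i+\hat o_i$ and $\hat q_{i+1}+\hat o_i$ are both
equivalent to $\hat f_i$ in the finite von Neumann algebra generated by the
copy. Thus $\hat q_i$ and $\hat q_{i+1}$ have the same center-valued trace, and
so they are unitarily conjugate in that algebra.
\end{proof}

\subsection{A grid}

Let $\mathcal M=M_\ell(\C)\otimes M_\ell(\C)\otimes\mathcal N$, with the
product of the normalized traces. The \emph{basic} projectors are
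\[
t\otimes\id\otimes\id,\qquad \id\otimes t\otimes\id,\qquad
x_i=q_i\otimes\id\otimes z_i,\qquad y_i=\id\otimes q_i\otimes z_i,
\]
where $t\in\mathcal T$ and $i=1,\dots,k$. The pairs
\[
(t\otimes\id\otimes\id,\ \id\otimes t'\otimes\id),\qquad
(x_i,\ \id\otimes t\otimes\id),\qquad (t\otimes\id\otimes\id,\ y_i)
\]
commute. For each such pair $(\pi,\pi')$, add the three projectors $\pi\pi'$,
$\pi-\pi\pi'$ and $\pi'-\pi\pi'$ to the basic ones. The length of the resulting
list does not depend on $L$. Its behavior $P_L\in Q$ therefore belongs to a
scenario that does not depend on $L$.

\emph{The behavior $P_L$ is not in $\Qt$.} Suppose that the list has a copy.
For each of the pairs above, the copies of the three added projectors are
mutually orthogonal, and $\hat\pi$ and $\hat\pi'$ are the corresponding sums.
Hence $\hat\pi$ and $\hat\pi'$ commute, and their product is the copy of
$\pi\pi'$.

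Let $\mathcal B$ and $\mathcal B'$ be the von Neumann algebras generated by the
copies of the $t\otimes\id\otimes\id$ and of the $\id\otimes t\otimes\id$,
respectively. These algebras commute. Moreover, $\hat x_i$ commutes with
$\mathcal B'$ and $\hat y_j$ commutes with $\mathcal B$. Denote the copies of
$q_i\otimes\id\otimes\id$ and $\id\otimes q_j\otimes\id$ by $u_i$ and $u'_j$.
The products $\hat x_iu'_j$ and $u_i\hat y_j$ are then the copies of
$q_i\otimes q_j\otimes z_i$ and $q_i\otimes q_j\otimes z_j$. Consequently
\begin{equation}\label{cross}
\hat x_iu'_i=u_i\hat y_i,\qquad
\hat\tau\big((\hat x_iu'_j)(u_i\hat y_j)\big)=\tau(z_iz_j)/\ell^2 .
\end{equation}

By Lemma~\ref{path} there are unitaries $w_i\in\mathcal B$ and
$w'_j\in\mathcal B'$ with $w_iu_iw_i^\dagger=u_1$ and
$w'_ju'_j(w'_j)^\dagger=u'_1$. Conjugation by $w_iw'_j$ acts as
\[
\hat x_iu'_j\ \mapsto\ \hat z_i:=(w_i\hat x_iw_i^\dagger)\,u'_1,\qquad
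u_i\hat y_j\ \mapsto\ \hat z'_j:=u_1\,\big(w'_j\hat y_j(w'_j)^\dagger\big).
\]
The first image does not depend on $j$, and the second does not depend on $i$.
The first relation in \eqref{cross} gives $\hat z_i=\hat z'_i$. The second then
gives $\hat\tau(\hat z_i\hat z_j)=\tau(z_iz_j)/\ell^2$. Since
$\hat x_i\preceq u_i$, all the projectors $\hat z_i$ lie below $u_1u'_1$, which
has trace $1/\ell^2$. They form a copy of $(z_i)$ in the corresponding corner
of $\mathcal R^\omega$. This contradicts the choice of the $z_i$.

\emph{The ranks grow slowly.} A product of at most $n$ members of the list is a
linear combination of products of at most $2n$ basic projectors. View such a
product as an $\ell^2\times\ell^2$ matrix over $\mathcal N$, indexed by the
sites of a square grid. Each entry is a sum over walks on the grid. A factor
from $\mathcal T$ moves the walker by at most one step and contributes a
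scalar. A factor $x_i$ or $y_i$ leaves the walker in place and contributes
$z_i$, provided that the first or the second coordinate, respectively, equals
$t_i$.

The marked sites are $L$ steps apart. Within $L$ consecutive factors, a walk
can therefore use at most one mark in each coordinate. Up to a scalar, these
factors contribute a product of at most $L$ terms taken from two of the $z_i$.
Two projectors have at most $2L+1$ distinct products of length at most $L$, so
there are at most $k^2(2L+1)$ possible contributions. Hence $P_L$ has a
certificate of order $n$ and rank at most
\[
\ell^4\,\big(k^2(2L+1)\big)^{\lceil2n/L\rceil}.
\]
It remains to choose $L$ so large that
$\frac2L\log\big(k^2(2L+1)\big)\leq\kappa$. \qed

\begin{thebibliography}{99}

\bibitem{npa07} M. Navascu\'es, S. Pironio and A. Ac\'in, Bounding the set of
quantum correlations, \emph{Phys. Rev. Lett.} \textbf{98}, 010401 (2007).

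\bibitem{npa} M. Navascu\'es, S. Pironio and A. Ac\'in, A convergent hierarchy
of semidefinite programs characterizing the set of quantum correlations,
\emph{New J. Phys.} \textbf{10}, 073013 (2008); arXiv:0803.4290.

\bibitem{dltw} A. C. Doherty, Y.-C. Liang, B. Toner and S. Wehner, The quantum
moment problem and bounds on entangled multi-prover games, in \emph{Proc. 23rd
IEEE Conference on Computational Complexity} (2008).

\bibitem{mipre} Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen,
$\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383.

\bibitem{cf} R. E. Curto and L. A. Fialkow, Solution of the truncated complex
moment problem for flat data, \emph{Mem. Amer. Math. Soc.} \textbf{119}, no.
568 (1996).

\bibitem{pna} S. Pironio, M. Navascu\'es and A. Ac\'in, Convergent relaxations
of polynomial optimization problems with noncommuting variables, \emph{SIAM J.
Optim.} \textbf{20}, 2157 (2010).

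\bibitem{russell} T. B. Russell, A synchronous NPA hierarchy with applications,
arXiv:2105.01555.

\bibitem{compiled} I. Klep, C. Paddock, M.-O. Renou, S. Schmidt, L. Tendick,
X. Xu and Y. Zhao, Quantitative quantum soundness for bipartite compiled Bell
games via the sequential NPA hierarchy, arXiv:2507.17006.

\bibitem{kpv} I. Klep, J. Povh and J. Vol\v{c}i\v{c}, Minimizer extraction in
polynomial optimization is robust, \emph{SIAM J. Optim.} \textbf{28}, 3177
(2018).

\bibitem{ozawa} N. Ozawa, Tsirelson's problem and asymptotically commuting
unitary matrices, \emph{J. Math. Phys.} \textbf{54}, 032202 (2013).

\bibitem{cv} M. Coudron and T. Vidick, Interactive proofs with approximately
commuting provers, in \emph{Proc. ICALP} (2015).

\bibitem{xrk} X. Xu, M.-O. Renou and I. Klep, Quantitative Tsirelson's theorems
via approximate Schur's lemma and probabilistic Stampfli's theorems,
arXiv:2505.22309.

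\bibitem{kv} E. Kirchberg and G. Vaillant, On $C^*$-algebras having linear,
polynomial and subexponential growth, \emph{Invent. Math.} \textbf{108}, 635
(1992).

\bibitem{connes} A. Connes, Compact metric spaces, Fredholm modules, and
hyperfiniteness, \emph{Ergodic Theory Dynam. Systems} \textbf{9}, 207 (1989).

\bibitem{cs} F. Cipriani and J.-L. Sauvageot, Amenability and subexponential
spectral growth rate of Dirichlet forms on von Neumann algebras,
arXiv:1611.01749.

\bibitem{sync} \emph{The synchronous Tsirelson's problem for binary
measurements}, arXiv:2612.09484.

\bibitem{sw} V. B. Scholz and R. F. Werner, Tsirelson's problem,
arXiv:0812.4305.

\bibitem{sakai} S. Sakai, \emph{$C^*$-Algebras and $W^*$-Algebras} (Springer,
1971), Section 1.24.

\bibitem{petz} D. Petz, Sufficient subalgebras and the relative entropy of
states of a von Neumann algebra, \emph{Commun. Math. Phys.} \textbf{105}, 123
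(1986).

\bibitem{fhb} M. Fazel, H. Hindi and S. Boyd, Log-det heuristic for matrix rank
minimization with applications to Hankel and Euclidean distance matrices, in
\emph{Proc. American Control Conference} (2003).

\bibitem{psstw} V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov and
A. Winter, Estimating quantum chromatic numbers, \emph{J. Funct. Anal.}
\textbf{270}, 2188 (2016).

\bibitem{kps} S.-J. Kim, V. Paulsen and C. Schafhauser, A synchronous game for
binary constraint systems, \emph{J. Math. Phys.} \textbf{59}, 032201 (2018);
arXiv:1707.01016.

\end{thebibliography}

\end{document}
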